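\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\Wscr}{\mathscr{W}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pol}{\Delta^{\Sscr}_{\Ascr}}
\newcommand{\Beh}{\operatorname{Beh}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Cheap Control without Traps:\\ One Extra Parameter Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The behaviors of an embodied agent form a polytope whose dimension $d$ can be far smaller than that of its set of policies. We ask how many parameters a controller needs if it is built without knowledge of the body and has to learn these behaviors by continuous changes of its parameters. For $d\ge2$ and at least $d+4$ actuator states we determine the answer exactly. Representing all behaviors of all bodies of dimension at most $d$ takes $d$ parameters. Excluding spurious valleys for all concave objectives takes $d+1$. Making all superlevel sets connected takes $d+2$. None of these numbers grows with the number of sensor or actuator states. The optimal controllers are piecewise linear, and the lower bounds cover every continuous parametrization built from arithmetic, exponentials and case distinctions. As a case study, we show that an explicit exponential family has all three properties with $2d+2$ parameters.
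\end{abstract}

\section{Introduction}

A controller that can express a behavior is of little use if learning cannot reach that behavior. Learning proceeds by small changes of the parameters, and a small model offers few directions in which to move. Cheap design asks for few parameters, whereas experience suggests that surplus parameters help learning. Our aim is to measure this tension in the sensorimotor loop.

\citet{cheap} showed that the behaviors of a reactive agent form a polytope, and called its dimension $d$ the \emph{embodied behavior dimension}. They described two cheap models that generate the whole polytope. The first is a $d$-dimensional exponential family whose closure corresponds one-to-one to the behaviors. Its sufficient statistics are computed from the sensor and world kernels, which the agent does not know. The second is the union of the $d$-dimensional faces of the policy polytope. It depends on the body only through $d$, but it is a branched set, with no global coordinates on which a learning rule could act. Can one have the advantages of both? That is, is there a single controller with about $d$ parameters that creates no traps for learning, whichever body of dimension $d$ it is placed in?

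We show that this is impossible with $d$ parameters and possible with $d+1$. One further parameter is necessary and sufficient for any two solutions of a task to be connected through solutions. The same parameter lets the controller follow a body that changes over time.

The closest earlier work concerns representation. Building on \citet{selection}, \citet{determinism} used cyclic polytopes to define a smooth model with $2(d+1)$ parameters whose closure contains all $d$-dimensional faces of the policy polytope. They cautioned that the geometry of this model may be intricate. Spurious valleys were defined by \citet{venturi}, who excluded them for shallow networks whose width is at least the dimension of the function space spanned by the units. For fully observed Markov decision processes, the superlevel sets of the reward are connected in the full policy polytope \citep{mueller,zeng}, and also for networks whose first layer has at least twice as many units as there are states \citep{zeng}. In these results on policies the number of parameters grows with the state spaces. We know of no earlier determination of the minimal number over all parametrizations.

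Our methods are topological. For linear objectives, connectedness of superlevel sets is the two-piece property from the theory of tight embeddings \citep[see][]{kuehnel}. \citet{walsh} showed that a ball of dimension at least three maps continuously, with connected fibers, onto every simply connected compact polyhedron. Such maps can raise dimension, so they do not give a meaningful count of parameters. We construct piecewise linear maps with connected fibers that lower dimension by just one. The construction follows the pattern of the foldings of \citet{stallings}, with each fold realized by a surgery inside a sphere. Our second lower bound is a parity argument that uses the idea behind the inversion formula of \citet{schapira}.

Section~\ref{sec:def} sets up the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:case} examines the cyclic model, and Section~\ref{sec:concl} discusses the scope of the results. The longer proofs and two generalizations are collected in the Appendix.

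\section{Learning Landscapes in the Sensorimotor Loop}\label{sec:def}

Fix finite sets $\Sscr$ and $\Ascr$ of sensor and actuator states. We write $\Delta_X$ for the probability distributions on $X$, and $\Pol$ for the polytope of policies $\pi\colon\Sscr\to\Delta_\Ascr$. A \emph{body} consists of a space $\Wscr$ of world states, a sensor kernel $\beta\colon\Wscr\to\Delta_\Sscr$ and a world kernel $\alpha\colon\Wscr\times\Ascr\to\Delta_\Wscr$. Following \citet{cheap}, the behavior of a policy is the transition kernel
\[
\psi(\pi)(w;dw')=\sum_{s,a}\beta(w;s)\,\pi(s;a)\,\alpha(w,a;dw').
\]
The map $\psi$ is affine. By the \emph{dimension of the body} we mean that of the polytope $\Beh=\psi(\Pol)$. When it is at most $d$, we regard $\Beh$ as a subset of $\R^d$.

\begin{example}\label{ex:blind}
Fix $s_0\in\Sscr$ and functions $f_1,\dots,f_d\colon\Ascr\to\R$. Let $\Wscr=\{0,\dots,d\}$ and $\beta(w;s_0)=1$. For small $\varepsilon>0$ let $\alpha(w,a;i)=\frac1{d+1}+\varepsilon f_i(a)$ for $i\ge1$, with the remaining mass on $0$. This body has dimension at most $d$. Up to an affine change of coordinates, its behavior is the vector of expectations of the $f_i$ under $\pi(s_0;\cdot)$.
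\end{example}

A \emph{controller with $p$ parameters} is a continuous tame map $F\colon\R^p\to\Pol$. Here \emph{tame} means definable in the real field with exponentiation. This includes every map given by finitely many arithmetic operations, exponentials, logarithms and case distinctions. In particular it includes exponential families, Boltzmann machines and the usual neural networks. Some such condition is needed to rule out space-filling maps. Given a body, we write $\Psi=\psi\circ F$.

An \emph{objective} is a continuous function $J\colon\Beh\to\R$ that is to be maximized. The expected one-step reward and the negative distance to a target behavior are concave objectives. Maximizing a concave objective over $\Pol$ is a convex problem, so any trap is the fault of the controller. Let
\[
L_c=\{\theta\in\R^p: J(\Psi(\theta))>c\}.
\]

\begin{definition}
For a given body, a controller is
\begin{enumerate}
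\item \emph{universal} if $\Psi(\R^p)$ is dense in $\Beh$;
\item \emph{trap-free} if, for every concave objective and every $c$, the supremum of $J\circ\Psi$ on each connected component of $L_c$ equals $\max_{\Beh}J$;
\item \emph{connected} if it is universal and $L_c$ is connected for every concave objective and every $c$.
\end{enumerate}
It is \emph{$d$-universal}, \emph{$d$-trap-free} or \emph{$d$-connected} if it has the respective property for all bodies of dimension at most $d$.
\end{definition}

The first property is embodied universal approximation. The second is the absence of spurious valleys: from any initial parameter, a path leads arbitrarily close to the optimal value while dropping arbitrarily little below the initial value. The third property implies the second. The second implies the first, as one sees by taking $J=-\|\cdot-b\|$ for $b\in\Beh$.

\begin{problem}\label{prob}
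What is the least number of parameters of a $d$-universal, of a $d$-trap-free, and of a $d$-connected controller?
\end{problem}

\section{Cheap Learning of Embodied Behaviors}\label{sec:main}

Let $\pi_1,\dots,\pi_N$ be the deterministic policies, and put $\Omega=\{1,\dots,N\}$. The mixing map $\eta(q)=\sum_iq_i\pi_i$ sends $\Delta_\Omega$ onto $\Pol$. Let $K_j\subseteq\Delta_\Omega$ be the $j$-skeleton, which consists of the distributions with at most $j+1$ support points. Given a body, put $f=\psi\circ\eta$. The mixtures that generate a behavior $b$ form the polytope $P_b=f^{-1}(b)$. We begin with some standard linear programming facts, which extend Lemma~1 of \citet{cheap}.

\begin{lemma}\label{lem:lp}
Consider a body of dimension at most $d$ and a behavior $b$.
\begin{enumerate}
\item[(a)] The vertices of $P_b$ lie in $K_d$. They lie in $K_{d-1}$ if $b$ is on the relative boundary of $\Beh$.
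\item[(b)] Every point of $P_b\cap K_j$ is joined to a vertex of $P_b$ by a segment in $K_j$. The set $P_b\cap K_{d+1}$ is connected.
\item[(c)] For each vertex $v$ of $P_b$ there is a continuous map $\iota\colon\Beh\to K_d$ such that $\iota(b)=v$ and $\iota(b')$ is a vertex of $P_{b'}$ for all $b'$.
\end{enumerate}
\end{lemma}

Thus a learner that could move freely on $K_d$ would never be trapped. Covering $K_d$ by a parameter space is easy. However, the branches that meet at a mixture are then typically reached from different, mutually disconnected preimages of that mixture. Our main tool says that one spare dimension suffices to prevent this.

\begin{lemma}\label{lem:fold}
For every $p\ge3$ there is a piecewise linear map $g$ from $[0,1]^p$ onto $K_{p-1}$ that is constant on the boundary of the cube and has connected fibers.
\end{lemma}

The resulting controllers have stronger properties than Problem~\ref{prob} requires.

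\begin{theorem}\label{thm:upper}
Let $d\ge2$. There are piecewise linear controllers with $d$, $d+1$ and $d+2$ parameters such that the following holds for every body of dimension at most $d$ and every nonempty compact connected set $B\subseteq\Beh$.
\begin{enumerate}
\item[(a)] Each of the three satisfies $\Psi(\R^p)=\Beh$.
\item[(b)] With $d+1$ parameters, $\Psi$ maps every component of $\Psi^{-1}(B)$ onto $B$.
\item[(c)] With $d+2$ parameters, $\Psi^{-1}(B)$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we take $F=\eta\circ g$ for a map $g\colon\R^p\to\Delta_\Omega$ whose image contains $K_d$. Then (a) follows from Lemma~\ref{lem:lp}(a). For $p=d$, choose disjoint $d$-simplices in $\R^d$, one for each face of $K_d$. Map them affinely onto these faces, and extend piecewise linearly into the convex set $\Delta_\Omega$.

For $p=d+1$ and $p=d+2$, take $g$ from Lemma~\ref{lem:fold} and extend it by a constant outside the cube. A continuous surjection between compact metric spaces with connected fibers has connected preimages of connected sets. This remains true for the extension.

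Let $p=d+1$ and $\Psi(\theta)=b\in B$. By Lemma~\ref{lem:lp}, a segment in $K_d$ joins $g(\theta)$ to a vertex $v$ of $P_b$, and there is a map $\iota$ with $\iota(b)=v$. The set $C=[g(\theta),v]\cup\iota(B)\subseteq K_d$ is connected and satisfies $f(C)=B$. Hence $g^{-1}(C)$ is connected, contains $\theta$, and is mapped onto $B$.

Let $p=d+2$. By Lemma~\ref{lem:lp}(b), the map $f\colon K_{d+1}\to\Beh$ has connected fibers. So $f^{-1}(B)\cap K_{d+1}$ is connected, and so is its preimage under $g$.
\end{proof}

The theorem also covers objectives that are not concave, such as the discounted reward. Taking for $B$ a component of $\{J\ge c\}$, we see that the second and third controllers add no traps to those that $J$ already has on $\Beh$. We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:exact}
Let $d\ge2$ and $|\Ascr|\ge d+4$. The least number of parameters is $d$ for a $d$-universal controller, $d+1$ for a $d$-trap-free controller, and $d+2$ for a $d$-connected controller.
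\end{theorem}

The upper bounds follow by applying Theorem~\ref{thm:upper} to the convex sets $\{J\ge c'\}$ with $c'>c$. The lower bounds are proved in Appendix~\ref{app:proofs}, using only the bodies of Example~\ref{ex:blind}. The idea is to spend $d-1$ coordinates of the behavior on fixing the probabilities of $d-1$ actions. With $d$ parameters this leaves a curve, which cannot branch in three directions. With $d+1$ parameters it leaves an orientable surface, and an Euler characteristic count shows that some level set on this surface is disconnected.

\section{A Case Study with Cyclic Exponential Families}\label{sec:case}

The controllers of Theorem~\ref{thm:upper} are not given by a closed formula. We therefore also examine the explicit model of \citet{determinism}.

\begin{definition}
The \emph{cyclic controller} with $p$ parameters is $F(\theta)=\eta(q_\theta)$, where
\[
q_\theta(i)\propto\exp(\theta_1i+\theta_2i^2+\dots+\theta_pi^p),\qquad i\in\Omega.
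\]
\end{definition}

It was introduced with $p=2d+2$ in order to represent $K_d$. At that size it turns out to have all three properties, and representation alone is possible with two parameters less.

\begin{proposition}\label{prop:cyclic}
Let $d\ge1$. The cyclic controller is $d$-universal for $p\ge2d$ and $d$-connected for $p\ge2d+2$. If $|\Sscr|=1$ and $|\Ascr|\ge2d+3$, then no exponential family on $\Ascr$ with fewer than $2d+2$ parameters is $d$-trap-free.
\end{proposition}

The proof uses the tilts $q\mapsto q\exp(\varepsilon u-\varepsilon^2u^2/2)$ from stochastic localization \citep{eldan}. As in \citet{ekz}, the direction $u$ is chosen so as to preserve prescribed expectations.

\section{Conclusions}\label{sec:concl}

The embodied behavior dimension governs the number of parameters needed for learning as well as for representation. Not knowing the body costs no parameter for representation, one for the absence of traps, and two for connectedness. For exponential families on the actions of an agent with a single sensor state, the size needed to exclude traps doubles, from $d+1$ to $2d+2$.

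These statements count adjustable parameters. The fixed part of our optimal controllers is very large, and we make no claim about the speed of learning. Flat points are in fact unavoidable. Suppose that $p(p+3)/2<|\Ascr|-1$, and that $F$ is twice differentiable and strictly positive at $\theta$. Then some nonconstant function on $\Ascr$ is orthogonal to all first and second derivatives of the row $F(\theta)(s_0;\cdot)$. By Example~\ref{ex:blind} it defines an objective whose gradient and Hessian vanish at the non-optimal point $\theta$. How many parameters are needed for efficient learning in an unknown body remains open.

\appendix
\section*{Appendix}

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $E$ be a $j$-dimensional face of $P_b$, and let $\Delta_I$ be the smallest face of $\Delta_\Omega$ containing it. Then $E=\Delta_I\cap P_b$, and $E$ meets the relative interior of $\Delta_I$. Hence
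\begin{equation}\label{eq:dim}
\dim\Delta_I=j+\dim f(\Delta_I)\le j+d.
\end{equation}
If $b$ lies in a proper face of $\Beh$, then so does $f(\Delta_I)$, and the bound improves by one. This gives (a).

A face of $\Delta_\Omega$ that meets $P_b$ contains a vertex of $P_b$. The graph of $P_b$ is connected and lies in $K_{d+1}$ by~\eqref{eq:dim}. This gives (b).

For (c), choose a linear functional $\ell$ that is minimized on $P_b$ only at $v$. This is an open condition. The edges of all the polytopes $P_{b'}$ have finitely many directions, at most one for each $I$, so we may assume that $\ell$ is constant on none of them. Then $\ell$ has a unique minimizer $\iota(b')$ on each $P_{b'}$, and it is a vertex. The minimal value is a continuous piecewise linear function of $b'$. So the graph of $\iota$ is closed, and $\iota$ is continuous by compactness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
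We consider finite complexes $T$ that are piecewise linearly homeomorphic to the sphere $S^p$. Each cell is a simplex with distinct vertices, but two cells may have the same vertices. Coloring the vertices by $\Omega$ defines a map $g\colon T\to\Delta_\Omega$ that is affine on each simplex.

The \emph{type} of a simplex is its set of colors. For nonempty $\rho\subseteq\Omega$, let $O_\rho$ be the union of the open simplices of type $\rho$. We call its components \emph{$\rho$-regions}. To \emph{rescale} a point means to multiply its barycentric coordinates by factors that depend only on the color, and to renormalize. Rescaling identifies $O_\rho$ with the product of the open face of $\Delta_\Omega$ spanned by $\rho$ and any fiber of $g$ over that face. So we want exactly one $\rho$-region for each $|\rho|\le p$, and no others.

For $\emptyset\ne\rho'\subseteq\rho$, rescaling the colors outside $\rho'$ to zero maps each $\rho$-region into one $\rho'$-region. We say that the former \emph{lies over} the latter. This relation is transitive.

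Regions can also be described by a graph $\Gcal_\rho$. Its \emph{nodes} are the simplices of type $\rho$ with $|\rho|$ vertices. Its \emph{links} are those with $|\rho|+1$ vertices, and each link joins the two nodes it contains. The nodes within one simplex are connected, by changing one vertex at a time. Hence the $\rho$-regions correspond to the components of $\Gcal_\rho$.

\medskip\noindent\emph{Step 1: A minimal sphere.} Consider the following conditions.
\begin{enumerate}
\item[(i)] A $\rho$-region exists if and only if $1\le|\rho|\le p$.
\item[(ii)] There is a $\{1\}$-region $R_1$ such that for all $i,j\in\Omega$ some $\{1,i,j\}$-region lies over $R_1$.
\end{enumerate}
To satisfy them, start with a sphere colored $1$ and repeatedly subdivide $p$-simplices at new interior vertices. This destroys no lower-dimensional simplex. Let $v$ be a vertex, and let $\rho$ contain its color, with $|\rho|\le p$. By $p$ insertions of the color of $v$ we obtain a monochromatic $p$-simplex at $v$. Another $|\rho|-1$ insertions give a node of type $\rho$ at $v$. No simplex ever receives $p+1$ colors. We do this at one fixed vertex for all $\rho\ni1$, which gives (ii) because $p\ge3$. Then we treat the other $\rho$.

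Among all colored spheres satisfying (i) and (ii), let $T$ have the fewest regions. We claim:
\begin{quote}
$(*)$ If $\sigma=\tau\cup\{j\}$ with $j\notin\tau\ne\emptyset$, then at most one $\sigma$-region lies over each $\tau$-region.
\end{quote}
Suppose that two $\sigma$-regions lie over the same $\tau$-region. In the next two steps we merge them.

\medskip\noindent\emph{Step 2: Making room.} Order the colors so that those of $\tau$ come first, followed by $j$. Let $T'$ be the barycentric subdivision of $T$. Give each barycenter the first color that occurs in its simplex, and let $O'_\rho$ be defined like $O_\rho$.

For a point $x$, let $m_i(x)$ be its largest barycentric coordinate in $T$ at a vertex of color $i$, or zero if there is none. The open simplex of $T'$ containing $x$ is given by the chain of nonempty faces $\{v:x_v\ge t\}$, $t>0$. Therefore color $i$ occurs in this simplex if and only if $m_i(x)$ is positive and exceeds $m_{i'}(x)$ for all earlier colors $i'$.

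It follows that shrinking the colors outside $\rho$ is a deformation retraction of $O'_\rho$ onto $O'_\rho\cap O_\rho$. The latter set consists of the points of $O_\rho$ at which $m_i$ increases strictly along $\rho$. By rescaling, it meets each $\rho$-region of $T$ in a nonempty connected set. So the regions of $T'$ and of $T$ correspond bijectively. Explicitly, a point of $O'_\rho$ is assigned the region of the face spanned by the $\rho$-colored vertices of its simplex in $T$. This description shows that lying over is preserved. Hence $T'$ also satisfies (i) and (ii) and is minimal.

Let $U$ be the open set on which $m_i$ is positive and strictly increasing along $\tau$, and $m_i<\max_{i'\in\tau}m_{i'}$ for all $i\notin\sigma$. Then $U\subseteq O'_\tau\cup O'_\sigma$. The set $U\cap O'_\sigma$ is open and contains $O'_\sigma\cap O_\sigma$. Shrinking the colors outside $\tau$ deforms $U$ within itself onto $O'_\tau\cap O_\tau$. So one component of $U$ meets two different $\sigma$-regions of $T'$.

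Join these regions by a path in $U$ that avoids the faces of codimension two. We obtain $p$-simplices $t_0,\dots,t_n$ of $T'$, with common facets $r_l=t_{l-1}\cap t_l$, all of type $\tau$ or $\sigma$, such that $t_0$ and $t_n$ belong to different $\sigma$-regions. Take a shortest sequence with these properties. Then the $t_l$ are distinct, and $t_1,\dots,t_{n-1}$ and $r_1,\dots,r_n$ have type $\tau$. In particular $t_0=v*r_1$ and $t_n=v'*r_n$ for vertices $v,v'$ of color $j$, where $*$ denotes the join.

\medskip\noindent\emph{Step 3: Merging.} Let $D$ be the ball obtained by gluing copies of $t_0,\dots,t_n$ along $r_1,\dots,r_n$ only. All its simplices other than the $t_l$ and $r_l$ lie in $\partial D$. The sphere $T'$ is obtained by attaching $D$, along $\partial D$, to the subcomplex of all remaining simplices. Replace $D$ by the cone $z*\partial D$ with a new vertex $z$ of color $j$, keeping the attaching map. The result is again a piecewise linear sphere. The new simplices have types contained in $\sigma$. No node has been removed, since every $t_l$ and $r_l$ has a repeated color.

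We first note that, for $\emptyset\ne\rho\subseteq\tau$, every node of $\Gcal_\rho(\partial D)$ is connected within this graph to a node in $r_1$ and to a node in $r_n$. If $|\rho|\le p-2$, then $\Gcal_\rho(\partial D)=\Gcal_\rho(D)$, which is connected. Otherwise $\rho=\tau$ and $|\tau|=p-1$. For $0<l<n$, the graph $\Gcal_\tau(t_l)$ is then a cycle of length three or four, in which $r_l$ and $r_{l+1}$ are distinct links. The graphs $\Gcal_\tau(t_0)$ and $\Gcal_\tau(t_n)$ are the links $r_1$ and $r_n$. Deleting all $r_l$ from this chain of cycles leaves two paths, possibly of length zero, each of which contains one end of every $r_l$. We call them the \emph{rails}.

\emph{Every new node is connected to an old one.} A new node has the form $z*e$, where $e$ is empty or a node of $\Gcal_\rho(\partial D)$ with $\rho\subseteq\tau$. Joining a path in $\Gcal_\rho(\partial D)$ with $z$ gives a path in $\Gcal_{\rho\cup\{j\}}$, so we may assume $e\subseteq r_1$. Then $v*e$ lies in $\partial D$, and the link $z*v*e$ joins $z*e$ to the old node $v*e$.

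\emph{The two regions are joined.} The same argument applies at $r_n$. For $\rho=\tau$ it connects a node of type $\sigma$ in $t_0$ to one in $t_n$.

\emph{No old connection is lost.} Links have been removed only if $|\sigma|=p$. In that case they are $t_0,t_n$ in $\Gcal_\sigma$ and $r_1,\dots,r_n$ in $\Gcal_\tau$. Each node of $\Gcal_\sigma(T')$ lies in exactly two $p$-simplices, and both have type $\sigma$ by (i). Thus $\Gcal_\sigma(T')$ is a disjoint union of cycles. Since $t_0$ and $t_n$ lie on different cycles, both cycles stay connected.

Now go around the rest of the cycle of $t_0$, and delete the vertices of color $j$ from each simplex on the way. This gives a walk in $\Gcal_\tau(T')$ between the two ends of $r_1$. Its links are facets of $p$-simplices other than $t_0,\dots,t_n$, so none of them is an $r_l$. The walk therefore survives and connects the two rails. Hence the two ends of every $r_l$ remain connected.

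The new sphere satisfies (i) and (ii) and has fewer regions. This contradiction proves~$(*)$.

\medskip\noindent\emph{Step 4: Conclusion.} For $i\ne1$ there is exactly one $\{1,i\}$-region over $R_1$. Let $R_i$ be the $\{i\}$-region over which it lies. For $i\ne j$, the region given by (ii) lies over an $\{i,j\}$-region, which in turn lies over both $R_i$ and $R_j$. By $(*)$, this is the only $\{i,j\}$-region over $R_i$. So an edge from a vertex in $R_i$ to a vertex of color $j$ ends in $R_j$. As $T$ is connected, $R_i$ is the only $\{i\}$-region, for every $i$. Induction on $|\rho|$ with $(*)$ now shows that there is exactly one $\rho$-region whenever $|\rho|\le p$.

Finally, subdivide as in Step 2, with any order of the colors. A $p$-simplex at an old vertex of the first color is monochromatic. Removing its interior changes none of the graphs $\Gcal_\rho$. What remains is a piecewise linear ball \citep[Chapter~3]{rourke}, and $g$ is constant on its boundary.
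\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
Tame sets form an o-minimal structure \citep{wilkie}. We use the following consequences \citep[Chapters~4, 8 and~9]{dries}.
\begin{itemize}
\item Tame maps and closures do not raise dimension. Compact tame sets have tame triangulations compatible with finitely many given tame subsets.
\item The target of a continuous tame map has a finite tame partition such that, over each part, the map is tamely homeomorphic to a product projection.
\item There is an additive and multiplicative Euler characteristic $\chi$ of tame sets. It is the usual one on compact sets, and $\chi(\R^k)=(-1)^k$. The value of $\chi$ on the source of a tame map is the integral, with respect to $\chi$, of its values on the fibers.
\end{itemize}
Example~\ref{ex:blind} provides a body of dimension exactly $d$. So the first fact shows that a $d$-universal controller has $p\ge d$. It remains to exclude $p=d$ for $d$-trap-free controllers and $p=d+1$ for $d$-connected ones. Put $G(\theta)=F(\theta)(s_0;\cdot)\in\Delta_\Ascr$.

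\medskip\noindent\emph{Step 1: Compactification.} Identify $\R^p$ with an open ball, and let $X$ be the closure of the graph of $G$. Triangulate $X$ so that the added points form a full subcomplex. Let $\lambda$ be the function that is affine on simplices, with value $0$ at the vertices of this subcomplex and $1$ at the others. Then $\{\lambda>0\}\cong\R^p$. The segments from $\{\lambda=0\}$ to $\{\lambda=1\}$ identify $\{0<\lambda<1\}$ with $E\times(0,1)$, where $E=\{\lambda=\frac12\}$.

Let $\Theta=\{\lambda\ge\frac12\}$. Stretching along the segments by $\lambda\mapsto2\lambda-1$ maps $\Theta$ continuously to $X$, and identifies the dense subset $\{\lambda>\frac12\}$ with $\R^p$. So $\Theta$ is a compact polyhedron to which $G$ extends as a continuous tame map. Since $E\times\R$ is a manifold, $\Theta\times\R$ is a manifold with boundary. Its interior is $\R^{p+1}$, so it is orientable.

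Regard a concave objective $J$ of a body from Example~\ref{ex:blind} as a function on $\Theta$. Our two properties take the following form.
\begin{enumerate}
\item[(T)] If $F$ is $d$-trap-free, then $J$ attains $\max_{\Beh}J$ on each component of $\{J\ge c\}\subseteq\Theta$.
\item[(C)] If $F$ is $d$-connected, then the preimage in $\Theta$ of each behavior is nonempty and connected.
\end{enumerate}
For (T), such a component is the intersection of the components of $\{J\ge c-\varepsilon\}$ that contain it. Each of these is compact and contains a component of $L_{c-\varepsilon}$, hence a point of optimal value. For (C), take $J=-\|\cdot-b\|$. The preimage of $b$ is the intersection of the closures of the sets $L_{-\varepsilon}$, which are nested, nonempty, compact and connected.

\medskip\noindent\emph{Step 2: Slicing.} Fix $I\subset\Ascr$ with $|I|=d-1$, and a positive vector $y\in\R^I$ with sum less than one. The set $\Sigma=\{q\in\Delta_\Ascr:q_I=y\}$ is a simplex of dimension $n=|\Ascr|-d\ge4$. It has one vertex $v_a$ for each $a\notin I$. Let $\Gamma=G^{-1}(\Sigma)\subseteq\Theta$, which is nonempty by universality.

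For generic $y$, the map $\theta\mapsto G(\theta)_I$ is a product projection over a ball around $y$. Then $\Gamma\times\R^d$ is homeomorphic to an open subset of $\Theta\times\R$. So the polyhedron $\Gamma$ has the local homology of a manifold with boundary of dimension $p-d+1$. For $p=d$, its vertices have degree one or two, and $\Gamma$ is a disjoint union of circles and arcs. For $p=d+1$, each edge lies in one or two triangles and each vertex has a nonempty connected link. Then $\Gamma$ is a compact surface, possibly with boundary. It is orientable because $\Gamma\times\R^d$ is.

\medskip\noindent\emph{Step 3: Trap-free controllers.} Let $F$ be $d$-trap-free. For distinct $a,a'\notin I$ and $M>1$, consider
\[
J_M(q)=q_{a'}-M\sum_{a''\notin I\cup\{a,a'\}}q_{a''}-M\|q_I-y\|_1 .
\]
This is a concave function of $d$ linear statistics of $q$. Its only maximizer in $\Delta_\Ascr$ is $v_{a'}$. By (T), every vertex of $\Sigma$ is therefore a value of $G$.

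Let $G(\theta)=v_a$. As $M\to\infty$, the sets $\{J_M\ge0\}\subseteq\Delta_\Ascr$ decrease to the edge $[v_a,v_{a'}]$. The components of their preimages that contain $\theta$ are nested, compact and connected. By (T) they all meet $G^{-1}(v_{a'})$. Taking the intersection, we obtain:
\begin{quote}
(E) Some connected subset of $G^{-1}([v_a,v_{a'}])$ contains $\theta$ and meets $G^{-1}(v_{a'})$.
\end{quote}
This holds for all $p$, $I$ and $y$.

Now let $p=d$ and let $y$ be generic. Apply (E) at one point $\theta$ to three different actions $a'$. We obtain connected sets $C_1,C_2,C_3\ni\theta$ in a circle or arc, and points $\theta_i\in C_i$ none of which lies in the other two sets. But on a circle or arc, one of $\theta_1,\theta_2,\theta_3$ is separated from $\theta$ by the other two. This is a contradiction.

\medskip\noindent\emph{Step 4: Connected controllers.} Let $F$ be $d$-connected, with $p=d+1$ and $y$ generic. Regard $\Sigma$ as a simplex in $\R^n$. For a linear functional $h\ne0$ and $t\in h(\Sigma)$, the level set $\Lambda=\{\theta\in\Gamma:hG(\theta)=t\}$ is the preimage of a behavior of a body from Example~\ref{ex:blind}. By (C) it is nonempty and connected. For all but finitely many $t$, the function $hG$ is a product projection near $t$. For these \emph{regular} values, $\Lambda$ is a circle or an arc, and it meets $\partial\Gamma$ exactly in its endpoints.

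Let $\gamma_1,\dots,\gamma_m$ be the boundary circles of $\Gamma$, and let $H_j$ be the convex hull of $G(\gamma_j)$. We claim that for all $t\in h(\Sigma)$,
\begin{equation}\label{eq:parity}
\chi\{\theta\in\Gamma: hG(\theta)\ge t\}\equiv\mathbf 1\big[t>\min\nolimits_\Sigma h\big]+\#\{j:h\ge t\text{ on }H_j\}\pmod2 .
\end{equation}
The Euler characteristic of a compact orientable surface has the parity of its number of boundary circles. This proves the claim for $t=\min_\Sigma h$. For regular $t$, the set on the left is such a surface. One of its boundary circles contains $\Lambda$, and the others are the $\gamma_j$ that are counted on the right. For any other $t$, pass to a slightly smaller regular value $t'$. The right side is unchanged. So is the left side, because we add the product of a level set with $[t',t)$, and $\chi([t',t))=0$. This proves~\eqref{eq:parity}.

At most one $H_j$ has dimension two or more. Otherwise, take relative interior points of two of them, and a hyperplane through these points that contains neither set. A nearby regular level set would meet each of the two boundary circles at least twice, although it has at most two endpoints.

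The relative interior of a convex subset of $\Sigma$ meets at most one open facet of $\Sigma$. The facets have dimension at least three, whereas $\dim G(\Gamma)\le2$. So we can choose a point $x$ in an open facet that lies neither in $G(\Gamma)$ nor in the relative interior of any $H_j$. We compute in two ways the Euler characteristic of
\[
Y=\{(h,\theta)\in S^{n-1}\times\Gamma: hG(\theta)\ge h(x)\}.
\]
The fiber over each $\theta$ is a closed hemisphere. Hence $\chi(Y)=\chi(\Gamma)\equiv m\pmod 2$.

The fiber over $h$ is described by \eqref{eq:parity} with $t=h(x)$. The first term equals $1$ unless $h$ is the inner normal of the facet, so its integral is $\chi(\R^{n-1})=\pm1$. The $j$-th further term is the indicator of the intersection of $S^{n-1}$ with the closed convex cone $\{h:h\ge h(x)\text{ on }H_j\}$. Since $x$ is not in the relative interior of $H_j$, this cone contains some $h_0$ without containing $-h_0$. The intersection therefore contracts to the direction of $h_0$, and has $\chi=1$. Altogether $\chi(Y)\equiv1+m\pmod2$, a contradiction.
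\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cyclic}]
Let $\Ecal=\{q_\theta:\theta\in\R^p\}$ and $\mu(q)=\sum_iq_i\,(i,\dots,i^p)$. The moment map $\mu$ sends $\overline\Ecal$ homeomorphically onto the polytope $\mu(\Delta_\Omega)$, and $\Ecal$ onto its relative interior \citep{barndorff}. Put $R=(\mu|_{\overline\Ecal})^{-1}\circ\mu$. A distribution whose support $I$ has at most $p/2$ points is determined by its moments. Indeed, the polynomial $\prod_{i\in I}(t-i)^2$ confines the support to $I$, and interpolation gives the weights. So $R$ fixes $K_j$ whenever $2j+2\le p$.

Let $p\ge2d$, and take $\iota$ from Lemma~\ref{lem:lp}. The map $f\circ R\circ\iota\colon\Beh\to\Beh$ is the identity on the relative boundary. By the no-retraction theorem it is onto. This proves universality.

Now let $p\ge2d+2$, so that $K_d\subseteq\overline\Ecal$. We show that $Z=P_b\cap\overline\Ecal$ is connected for every $b$. Being tame, it has finitely many components. Suppose that a component $Z_0$ misses $K_d$. Choose a compact neighborhood of $Z_0$ in $\overline\Ecal$ that misses $K_d$ and $Z\setminus Z_0$. For large $M$, the function
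\[
\Phi(q)=\|q\|^2-M\|f(q)-b\|^2
\]
is positive on $Z_0$ and negative on the frontier of this neighborhood. So $\Phi$ has a local maximum on $\overline\Ecal$ at some $q$ with at least $d+2$ support points.

Choose a polynomial $u\ne0$ of degree at most $d+1$ that satisfies the $d+1$ linear conditions $\sum_iq_iu(i)=0$ and $\sum_iq_iu(i)\psi(\pi_i)=0$. It cannot vanish on the whole support of $q$. The distributions $q^\varepsilon\propto q\exp(\varepsilon u-\varepsilon^2u^2/2)$ lie in $\overline\Ecal$, and $q^\varepsilon=q(1+\varepsilon u)+O(\varepsilon^3)$. Therefore
\[
\Phi(q^\varepsilon)+\Phi(q^{-\varepsilon})-2\Phi(q)=2\varepsilon^2\|qu\|^2+O(\varepsilon^3)>0
\]
for small $\varepsilon>0$, a contradiction. With Lemma~\ref{lem:lp}(b), we conclude that every component of $Z$ contains a vertex of $P_b$.

It remains to connect within $Z$ the two ends of each edge of $P_b$. Let $\Delta_I$ be the smallest face containing the edge. If $\Delta_I\subseteq K_d$, there is nothing to prove. Otherwise \eqref{eq:dim} shows that $\dim\Delta_I=d+1$ and that $Q=f(\Delta_I)$ is a $d$-dimensional polytope with $b$ in its interior. The fibers of $\Delta_I\to Q$ are parallel segments $[v_0(y),v_1(y)]$ with continuous endpoints. Put
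\[
H(y,t)=f\big(R\big((1-t)v_0(y)+tv_1(y)\big)\big).
\]
Since $R$ fixes $\partial\Delta_I\subseteq K_d$, we have $H(y,t)=y$ whenever $t\in\{0,1\}$ or $y\in\partial Q$. The continuation theorem of \citet{leray} says that if a homotopy has nonzero degree at $b$ and avoids $b$ on $\partial Q$, then $H^{-1}(b)$ contains a connected set that meets both $t=0$ and $t=1$. The image of this set in $Z$ connects $v_0(b)$ and $v_1(b)$.

Thus $f\colon\overline\Ecal\to\Beh$ has connected fibers, and for concave $J$ the preimage of $\{J>c\}$ is connected. A connected relatively open subset of a polytope meets the relative interior in a connected set. Since $\theta\mapsto q_\theta$ is a linear projection followed by a homeomorphism onto $\Ecal$, the set $L_c$ is connected.

For the last statement, consider a $d$-trap-free exponential family on $\Ascr$. By (E), its closure contains every distribution with at most $d+1$ support points. The support of a member of the closure is the set of all actions whose feature vectors lie in some face of the convex hull of the features \citep{barndorff}. If $p\le2d+1$, Radon's theorem gives two disjoint sets of actions, with $p+2$ elements in total, whose feature vectors have intersecting convex hulls. The smaller set has at most $d+1$ elements and cannot be such a support.
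\end{proof}

\section{Generalizations}

\subsection{Developing Bodies}

Let $\Wscr$ be finite. Suppose that the body depends continuously on $t\in[0,1]$ and always has dimension at most $d$, and let $b_t\in\Beh_t$ be a continuous path of desired behaviors. Then the controller of Theorem~\ref{thm:upper}(c) can follow this path. More precisely, for every $\varepsilon>0$ and every $\theta_0$ with $\Psi_0(\theta_0)=b_0$, there is a continuous path $\theta_t$ with $\|\Psi_t(\theta_t)-b_t\|<\varepsilon$ for all $t$.

To see this, work in a cube that contains $[0,1]^{d+2}$ and $\theta_0$. The sets $Z_t=\Psi_t^{-1}(b_t)$ are nonempty, compact and connected. For each $t$, choose a connected open neighborhood $U_t$ of $Z_t$ and an interval around $t$ such that, for $t'$ in the interval, $Z_{t'}\subseteq U_t$ and $\|\Psi_{t'}-b_{t'}\|<\varepsilon$ on $U_t$. Divide $[0,1]$ into finitely many pieces, each contained in one of these intervals. Choose a point of $Z_{t'}$ at each division time $t'$, starting with $\theta_0$, and join consecutive points within the corresponding $U_t$.

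\subsection{Agents with Internal State}

The proof of Theorem~\ref{thm:upper} uses only that $\Pol$ is a polytope and that $\psi$ is affine. Consider an agent with $k$ internal states, an update kernel $\varphi$ and a policy $\pi$. The pairs $(\varphi,\pi)$ form a polytope. As observed by \citet[Appendix~C]{cheap}, the behavior depends on such a pair only through the two kernels
\[
\sum_s\beta(w;s)\,\varphi(c,s;c')\qquad\text{and}\qquad\sum_a\pi(c;a)\,\alpha(w,a;dw').
\]
These are affine in $(\varphi,\pi)$. They range over a polytope of dimension $k(k-1)r_\beta+kr_\alpha$, where $r_\beta$ is the rank of $\beta$ and $r_\alpha$ is the affine rank of $a\mapsto\alpha(\cdot,a;\cdot)$. Theorem~\ref{thm:upper} therefore holds with this polytope in place of $\Beh$.

\end{document}
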